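\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Tree shapes in weighted random languages and the parking transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which tree shapes are favoured by a random weighted context-free grammar. We take the Random Language Model with unnormalized lognormal branching weights and uniform emission weights. The length of a single sentence tends to infinity before the number $N$ of hidden symbols, and the temperature $x=\tilde\epsilon_d\log N$ stays bounded away from zero. We prove that a parking process with Gaussian arrivals determines the free energy up to $o(1)$, and also the frequency of every constituent shape. The frequencies are those of a uniform tree down to a threshold $8x=1+(|\delta_c|+o(1))/\sqrt{\log N}$, with $0.11<|\delta_c|\le 0.9$. There the replica-symmetric free energy fails, although its entropy still diverges with $N$. Below the threshold, combs are strictly more frequent than all other shapes of the same size. For fixed $x<1/8$ the limiting frequencies do not depend on $x$.
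\end{abstract}

Four words can be bracketed in five ways. Four of these, such as $(w(w(ww)))$, add one word at a time, while $((ww)(ww))$ joins two phrases. A weighted grammar can prefer some bracketings to others, since its partition function $Z(\mathcal T,\mathcal G)$ depends on the tree $\mathcal T$. In \cite{DG19b}, De Giuli summed this partition function over all trees of a given length, and evaluated the result for the Random Language Model (RLM) \cite{DG19a} in a replica-symmetric {\it ansatz}. Here we ask which trees dominate the sum. The ensemble of grammars contains no preference for any shape. Does a typical grammar acquire one?

To our knowledge this has not been asked. When the weights are normalized into probabilities, as in \cite{NH22}, the shape is independent of the grammar by construction. For unnormalized weights, the most complete theory is that of De Giuli \cite{DG26} and Giorlandino, De Giuli and Goldt \cite{GDG26}. These authors fix the forest and relate the RLM, in a semi-annealed approximation, to the random energy model \cite{Derrida81}. They find freezing at $x=1/8$. The free energy per word is then of order $\log N$, whereas the entropy of shapes is at most $\log 4$. To see the shapes, one needs the quenched free energy with an error that tends to zero.

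We obtain it rigorously. Its leading term has the expected random-energy form. Its term of order one is the growth rate of a parking problem, in which cars arrive at the vertices of a tree and drive towards the root until they find a space. Parking on trees was introduced in \cite{LP16}. Its phase transition was studied in \cite{GP19,CH19}, and fully parked trees in \cite{Chen21,CC25}, all with integer arrivals. Related recursions occur in depinning \cite{DR14} and in Aldous's problem of light subtrees of the complete graph \cite{Aldous98}. We will see that shapes are selected exactly when the parking problem is supercritical, and that the preferred shapes are those built one word at a time.

\section{Partition functions}

Trees $T$ are finite, plane and binary. Internal vertices are called branches and $|T|$ is their number, so the sentence has $|T|+1$ words. The {\it constituent} $T_v$ consists of $v$ and its descendants, and $\#_\sA(T)$ counts the constituents of shape $\sA$. A {\it cherry} is a branch whose children are both leaves. A {\it comb} is a tree with exactly one cherry; it may lean left, lean right, or zigzag. A {\it crown} of $T$ is a set of branches, possibly empty, that is closed under taking ancestors. The main symbols are listed in Table \ref{tab}.

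A derivation assigns a hidden symbol in $\{1,\dots,N\}$ to every vertex. The rule $a\to bc$ has weight $M_{abc}=\overline M e^{\sigma g_{abc}}$, where the $g_{abc}$ are independent standard Gaussians and $\sigma^2=1/(2\tilde\epsilon_d)$. We assume that the total emission weight $\sum_B O_{aB}$ does not depend on $a$, as in the limit $\tilde\epsilon_s\to\infty$ of \cite{DG19b}. We drop all factors that depend only on $|T|$, including $\overline M$ and the emission probability. The law of the shape of a sentence with $n+1$ words is then
\begin{equation}
\mathsf P_n(T)=\frac{Z(T)}{\sum_{|T'|=n}Z(T')},\qquad Z(T)=\sum\ \prod_{v}e^{\sigma g_v}.
\end{equation}
The last sum is over derivations on $T$ with root symbol $1$, and $g_v$ belongs to the rule used at the branch $v$.

To probe the shape we add a {\it field}: a real function $h$ on trees that vanishes unless $1\le|T|\le r$, for some $r$. Put
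\begin{equation}
H(T)=\sum_v h(T_v),\quad \ZZ_n(h)=\sum_{|T|=n}e^{H(T)}Z(T),\quad f_N(h)=\lim_{n\to\infty}\frac1n\log \ZZ_n(h).
\end{equation}
We have $|H(T)|\le\|h\|_\infty|T|$. If $T'$ is grafted on a leaf of $T$, then $e^H$ for the new tree equals $e^{H(T)+H(T')}$ up to a factor
\begin{equation}
D=e^{2r\|h\|_\infty}.
\end{equation}
Let $\ZZ^a_j$ be the partition function with root symbol $a$. Grafting on the leftmost leaf gives $\ZZ_{n+j}\ge D^{-1}\ZZ_n\min_a\ZZ_j^a$. For a fixed grammar $\ZZ^a_j/\ZZ_j$ is bounded below, so $f_N$ exists by Fekete's lemma. Moreover,
\begin{equation}\label{block}
f_N(h)\ge j^{-1}\log\big(D^{-1}\min_a\ZZ^a_j(h)\big)\qquad\text{for all }j\ge1.
\end{equation}

\begin{table}[t]
\centering
\begin{tabular}{l|l}
Symbol & Definition\\ \hline
$\sigma$ & standard deviation of $\log M_{abc}$\\
$\Lambda,\ s$ & $\log N$ and $2\sqrt{\log N}$\\
$\delta,\ \gamma$ & limits of $\sigma-s$ and of $\max(1,\sigma/s)$\\
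$h,\ H,\ D$ & field, its sum over constituents, cost of one graft\\ \hline
$\eta_v,\ S,\ X$ & arrivals, their sum, outgoing flux\\
$\psi,\ t_c$ & parking free energy, and $e^{-\psi}$\\
$F,\ \rho$ & parking series, weight of one step along a path\\
$\nu_\delta(\sA)$ & limiting frequency of the constituent $\sA$
\end{tabular}
\caption{Notation for the grammar (top) and the parking model (bottom).}\label{tab}
\end{table}

\section{Parking, free energy, and order parameters}

Write $\Lambda=\log N$ and $s=2\sqrt\Lambda$, so that $\sigma/s=(8x)^{-1/2}$. Throughout, $N\to\infty$ with
\begin{equation}\label{regime}
\delta_N:=\sigma-s\to\delta\in[-\infty,\infty],\qquad \max(1,\sigma/s)\to\gamma<\infty .
\end{equation}
A fixed $x>1/8$ gives $\delta=-\infty$, and a fixed $x<1/8$ gives $\delta=+\infty$. Finite values of $\delta$ resolve the window in between. We write `whp' for `with probability tending to one over the grammar'. Constants $C$ may change from line to line.

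Place independent standard Gaussians $\eta_v$ on the branches of $T$, write $\eta(U)=\sum_{v\in U}\eta_v$, and define
\begin{equation}
S=\eta(T),\qquad X=\max_{\text{crowns }U}\eta(U)\ \ge\ \max(S,0).
\end{equation}
Then $X=(\eta_{\rm root}+X_{\rm left}+X_{\rm right})^+$. This is the parking recursion, with $\eta_v$ the excess of cars over spaces at $v$ and $X$ the flux leaving the root. All cars park if $X=0$. The tree is {\it fully parked} if $X=S$.

The reason for its appearance is the identity
\begin{equation}\label{tilt}
N^2\varphi(s+\eta)=e^{-s\eta}\varphi(\eta),
\end{equation}
where $\varphi$ is the standard Gaussian density. Heuristically, put $\eta_v=g_v-s$. The expected number of ways to realize given values on a crown $U$, starting from a given symbol, carries the factor $e^{-s\eta(U)}$. A typical symbol can therefore start such a derivation only if $X=0$. Number times weight is then proportional to $e^{\delta S}$. This suggests defining, for real $\delta$,
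\begin{equation}
A_n(\delta,h)=\sum_{|T|=n}e^{H(T)}\,\EE\big[e^{\delta S};X=0\big],\qquad \psi(\delta,h)=\lim_{n\to\infty}\frac1n\log A_n(\delta,h).
\end{equation}
The limit exists because grafting preserves $X=0$. It is convex in $(\delta,h)$, and nonincreasing in $\delta$ since $S\le X$. Let $\psi(\infty,h)$ be its limit as $\delta\to\infty$, and let $\psi_0(h)=\lim n^{-1}\log\sum_{|T|=n}e^{H(T)}$.

\begin{theorem}\label{thmF}
Under \eqref{regime}, for every field $h$, in probability,
\begin{align}
f_N(h)-\tfrac12(\sigma^2+s^2)&\to\psi_0(h) &&\text{if }\delta=-\infty,\\
f_N(h)-\sigma s&\to\gamma\,\psi(\delta,h/\gamma) &&\text{if }-\infty<\delta\le\infty .
\end{align}
\end{theorem}

\begin{proposition}\label{propT}
There is $\delta_c\in[-0.9,-0.11)$ such that $\psi(\delta,0)=\log4+\delta^2/2$ for $\delta\le\delta_c$, and $\psi(\delta,0)<\log4+\delta^2/2$ for finite $\delta>\delta_c$. The constant $\kappa=e^{\psi(\infty,0)}$ satisfies $2\le\kappa\le2+\sqrt2$.
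\end{proposition}

Replacing every weight by its mean gives $f_{RS}=\log(4N^2)+\sigma^2/2$. This has the same dependence on $N$ and $\sigma$ as the replica-symmetric solution of \cite{DG19b}. We see that $f_N(0)-f_{RS}\to0$ if and only if $\delta\le\delta_c$. At $\delta_c$ the associated entropy, $\log(4N^2)-\sigma^2/2\sim|\delta_c|s$, still diverges. For fixed $x<1/8$, freezing $f_{RS}$ at zero entropy would give $\sigma s+\gamma\log4+o(1)$. The true value has $\kappa$ in place of $4$.

The order parameters are the constituent frequencies. To state them, let $\delta\in(-\infty,\infty]$, $t>0$ and $\theta\in\mathbb R$, and put
\begin{equation}\label{F}
\omega(S,X)=e^{-\delta(X-S)-\theta X},\quad F=\sum_T t^{|T|}e^{H(T)}\,\EE\,\omega(S,X),\quad \rho=2te^{\theta^2/2}F .
\end{equation}
We use the convention $\infty\cdot0=0$, so that only fully parked trees count when $\delta=\infty$. The one-leaf tree contributes $1$ to $F$.

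Suppose that $\delta+\theta>0$ and $\rho\le1$. Let $X^*$ be the flux of a tree drawn with the weights in $F$. Let $\Sigma_d$ be a random walk from $0$ whose step is $X^*$ plus an independent Gaussian of mean $-\theta$ and variance $1$. Define its weighted ladder measure, which has a unit atom at $0$, and an associated function:
\begin{align}
\cU(dy)&=\sum_{d\ge0}\rho^d\,\PP\big(-\Sigma_d\in dy,\ \Sigma_d<\Sigma_i\text{ for all }i<d\big),\\
V(X)&=\int e^{-(\delta+\theta)(y-X)^+}\,\cU(dy).
\end{align}
For $\delta>\delta_c$, take $h=0$ and $t=t_c=e^{-\psi(\delta,0)}$. We will show that exactly one $\theta>-\delta$ has $\rho=1$. With these values, set
\begin{equation}\label{nu}
\nu_\delta(\sA)=t_c^{|\sA|}\;\EE_\sA\big[\omega(S,X)V(X)\big]\big/V(0),
\end{equation}
where $\EE_\sA$ averages over the arrivals on $\sA$. For $-\infty\le\delta\le\delta_c$ set $\nu_\delta(\sA)=4^{-|\sA|}$, the frequency in a uniform tree.

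\begin{theorem}\label{thmS}
Assume \eqref{regime}. For every shape with $|\sA|\ge1$ and every $\ve>0$, whp,
\begin{equation}
\limsup_{n\to\infty}\frac1n\log\mathsf P_n\big(|\#_\sA/n-\nu_\delta(\sA)|>\ve\big)<0 .
\end{equation}
The frequency $\nu_\delta(\sA)$ is continuous in $\delta\in[-\infty,\infty]$ and does not depend on $\gamma$. All combs of a given size have the same frequency. If $\sC$ is a comb and $\sA$ is a non-comb of the same size, then $\nu_\delta(\sC)=\nu_\delta(\sA)$ for $\delta\le\delta_c$, and $\nu_\delta(\sC)>\nu_\delta(\sA)$ for $\delta_c<\delta\le\infty$.
\end{theorem}

Section \ref{secP} analyzes the parking model and deduces Theorem \ref{thmS} from Theorem \ref{thmF}. Section \ref{secG} and the appendices prove Theorem \ref{thmF}.

\section{The parking model}\label{secP}

\subsection{Threshold}

Flux can be absorbed at a cost exponential in its size. Given a tree with $X\le j$, hang it from the leftmost leaf of a left comb of $j$ branches with arrivals in $[-2,-1]$. The new tree has $X=0$. So for finite $\delta$ and integer $j\ge1$,
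\begin{equation}\label{absorb}
\sum_{|T|=n}e^{H}\,\EE[e^{\delta S};X\le j]\le C^jA_{n+j}(\delta,h).
\end{equation}
For the field $h=\alpha1_\sA$, the series $G=\sum_T t^{|T|}e^{H}$ satisfies $G=1+tG^2+(e^\alpha-1)t^{|\sA|}$. Its discriminant gives
\begin{equation}\label{unif}
\psi_0(\alpha1_\sA)=\log4+4^{-|\sA|}\alpha+O(\alpha^2),\qquad \psi_0(\alpha 1_{\rm cherry})=\log(2+2e^{\alpha/2}).
\end{equation}

\begin{proof}[Proof of Proposition \ref{propT}]
Let $\PP_\delta$ be the law in which the arrivals have mean $\delta$. Then $\chi(\delta)=\psi(\delta,0)-\delta^2/2$ is the exponential growth rate of $\sum_{|T|=n}\PP_\delta(X=0)$. It is continuous, nonincreasing, and at most $\log 4$. We show that $\chi(-0.11)<\log4=\chi(-0.9)$.

Deleting the cherries with negative arrivals leaves a crown, so
\begin{equation}\label{cherry}
X\ge S+\textstyle\sum_{\text{cherries}}\eta_v^- .
\end{equation}
By \eqref{unif}, all but an exponentially small fraction of trees have cherry density close to $1/4$. At $\delta=-0.11$, convexity gives $\EE_\delta\eta^-\ge(2\pi)^{-1/2}+0.055>4|\delta|$. On those trees the right side of \eqref{cherry} is a sum of independent terms with a positive mean of order $n$. Hence $\PP_\delta(X=0)$ is exponentially small, and $\chi(-0.11)<\log4$.

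Now let $\delta=-\lambda=-0.9$. Give each tree the critical Galton--Watson probability $2^{-2|T|-1}$. Let $1+e_d$ be the mean of $e^{\lambda X}$ for this tree cut at depth $d$, so $e_0=0$. Since $\max(1,ab)\le\max(1,a)+a(b-1)$ for $a>0$ and $b\ge1$,
\[
2e_{d+1}\le\EE_\delta e^{\lambda\eta^+}-1+e^{-\lambda^2/2}(2e_d+e_d^2)\le0.15+0.67\,(2e_d+e_d^2).
\]
By induction $e_d\le1/2$. Thus $\sum_{|T|=n}\PP_\delta(X>\sqrt n)\le3\cdot4^ne^{-\lambda\sqrt n}$, which is negligible against the number of trees. Eq.~\eqref{absorb} with $j=\lceil\sqrt n\rceil$ gives $\chi(-0.9)=\log4$.

Each of the $2^{n-1}$ combs has $\PP(X=0)=4^{-n}\binom{2n}{n}$, by Sparre Andersen's theorem \cite{Feller}, while $\PP(S<-\ve n)$ is exponentially small. So $\psi(\delta,0)\ge\log2$ for every $\delta$. Finally, for $\delta>0$, \eqref{cherry} and \eqref{unif} give $e^{\psi(\delta,0)}\le2+2(\EE e^{-\delta\eta^-})^{1/2}$, which tends to $2+\sqrt2$.
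\end{proof}

\subsection{Fully parked trees}

Call $(T,\eta)$ {\it $\ve$-full} if $S\le2\ve|T|$ and $\eta(U)\le S-\ve$ for every proper crown $U$. Such a tree is fully parked.

\begin{lemma}\label{full}
Fix $h$ and $\ve'>0$. For every small enough $\ve>0$ and all large $n$, there is $n'\in[n/2,n]$ with
$\sum_{|T|=n'}e^{H}\,\PP(\ve\text{-full})\ge e^{n'(\psi(\infty,h)-\ve')}$.
\end{lemma}

\begin{proof}
Let $\mathcal A=\{X=0,\ S\ge-\ve^2n\}$. For a large fixed $\delta$, the part of $A_n(\delta,h)$ with $S<-\ve^2n$ is at most $C^ne^{-\delta\ve^2n}$, which is negligible. Hence $\sum_{|T|=n}e^H\PP(\mathcal A)\ge e^{n(\psi(\infty,h)-\ve)}$ for large $n$.

Given $\eta\in\mathcal A$, let the crown $U$ maximize $\eta(U)+\ve|U|$. Then $\ve|U|\ge S+\ve n$, so $|U|\ge(1-\ve)n$. By maximality, and since $\eta(U)\le0$, the tree formed by $U$ is $\ve$-full for the shifted arrivals $\eta+2\ve$. Comparison of Gaussian densities gives $\PP(\mathcal A)\le e^{2\ve^2n}\PP(\mathcal A+2\ve)$.

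A tree with $n-d$ branches is a crown of at most $\binom{n+d+1}{d}$ trees with $n$ branches, and their values of $H$ differ from its own by $O(d)$. We take a union bound over $U$, with $d\le\ve n$. The total loss is a factor $e^{O(\ve\log(1/\ve))n}$.
\end{proof}

\subsection{Stability}

Fix $\delta\in(-\infty,\infty]$ and $h$, and write $t_c=e^{-\psi(\delta,h)}$. Call $(t,\theta)$ {\it stable} if $\delta+\theta>0$ and $\rho<1$. When $\delta+\theta>0$, the weight $\omega=e^{-\theta S}e^{-(\delta+\theta)(X-S)}$ is nonincreasing in $X$.

For a set $\cL$ of leaves, let $X^\cL$ be the maximum of $\eta(U)$ over crowns that contain all ancestors of $\cL$. Then $S\le X^\cL\le X$. Define
\begin{equation}
F_j=\sum_T\sum_{|\cL|=j}t^{|T|}e^{H(T)}\,\EE\,\omega(S,X^\cL).
\end{equation}

\begin{lemma}\label{stab}
(a) At a stable point, $F_j\le C^{j+1}$, the series $F$ stays finite when $t$ is slightly increased, and $t<t_c$.

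(b) If $\delta$ is finite and $t<t_c$, then $(t,\theta)$ is stable for all $\theta$ in some nonempty open interval.
\end{lemma}

\begin{proof}
(a) Let $F'_j$ be $F_j$ with the field omitted at the ancestors of $\cL$. The two agree up to a factor $D^j$. A root branch above a marked leaf is forced into the crown, so $\omega$ factorizes into $e^{-\theta\eta}$ times the weights of the two subtrees. Each step down a path with an unmarked subtree on its side therefore contributes $\rho$. Following the path until the marks separate, we get
\[
F'_1=\sum_{d\ge0}\rho^d,\qquad F'_j=F'_1\,te^{\theta^2/2}\sum_{i=1}^{j-1}F'_iF'_{j-i}\quad(j\ge2).
\]
This is the Catalan recursion, so $F_j\le C^{j+1}$. Since $X^\cL\le X$, for small $y>0$ we have $F((1+y)t,\theta)\le\sum_jy^jF_j<\infty$. This forces $(1+y)t\le t_c$. For finite $\delta$, keep only the terms with $X=0$. For $\delta=\infty$, use Lemma \ref{full} and the bound $\omega\ge e^{-2\ve|\theta||T|}$ on $\ve$-full trees.

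(b) Take $t<t'<t_c$, and let $\phi(dy)=\sum_Tt'^{|T|}e^H\EE[e^{\delta S};X\in dy]$. By \eqref{absorb}, $\phi[0,j]\le C^j$. So $F(t',\theta)=\int e^{-(\delta+\theta)y}\phi(dy)$ has an abscissa of convergence $\theta_0<\infty$. Decomposing at the root, as in Tutte's equation for fully parked trees \cite{Chen21,CC25}, gives
\[
F=t'e^{\theta^2/2}F^2+R(\theta).
\]
Here $R$ consists of finitely many terms from trees with $|T|\le r$, together with
\[
t'\iint\phi(dy)\phi(dy')\,\EE\big[e^{\delta\eta}\big(1-e^{-(\delta+\theta)(\eta+y+y')}\big);\ \eta<-y-y'\big].
\]
The Gaussian tail makes $R$ entire. Thus $(1-\rho(t',\theta))^2=1-4t'e^{\theta^2/2}R(\theta)$ is entire.

Suppose $\theta_0\ge-\delta$. The Laplace transform of a positive measure is singular at its abscissa of convergence \cite[Ch.~II, \S5]{Widder}. The entire function above must therefore vanish at $\theta_0$, since otherwise its square root would continue $F$. So $\rho(t',\theta)\to1$ as $\theta\downarrow\theta_0$, and $\rho(t,\theta)\le(t/t')\rho(t',\theta)<1$ just above $\theta_0$.

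Suppose $\theta_0<-\delta$. At $\theta=-\delta$ the weight $\omega$ does not depend on $X$, so $F_1=\partial_t(tF)<\infty$ at $t$. Hence $\sum_d\rho^d<\infty$ and $\rho(t,-\delta)<1$. By continuity this persists just above $-\delta$.
\end{proof}

\subsection{Constituent frequencies}

In this subsection $h=\alpha1_\sA$ and $t_c=e^{-\psi(\delta,0)}$. We read the flux along a path as a random walk, as Contat and Curien do for discrete fully parked trees \cite{CC25}. We need the Spitzer--Baxter identity \cite[Ch.~XVIII]{Feller}: for $\lambda>0$ and $\rho\le1$,
\begin{equation}\label{spitzer}
\int e^{-\lambda y}\,\cU(dy)=\exp\sum_{d\ge1}\frac{\rho^d}{d}\,\EE\big[e^{\lambda\Sigma_d};\Sigma_d<0\big].
\end{equation}
The Gaussian part of the step gives $\Sigma_d$ a density at most $d^{-1/2}$. The $d$th term of the sum is thus at most $d^{-3/2}/\lambda$.

\begin{lemma}\label{ratio}
Let $\delta_c<\delta\le\infty$. At $\alpha=0$ there is a unique $\theta>-\delta$ with $\rho(t_c,\theta)=1$. Consider any sequence of stable points $(t_i,\theta_i)$ for parameters $(\delta_i,\alpha_i)$, with $\delta_i$ finite and $(\delta_i,\alpha_i,t_i)\to(\delta,0,t_c)$. Along it,
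\begin{equation}\label{rat}
\partial_\alpha F\big/\partial_t(tF)\to\nu_\delta(\sA).
\end{equation}
\end{lemma}

\begin{proof}
Such sequences exist by Lemma \ref{stab}(b). Since $F\ge1$, the $\theta_i$ are bounded. A limit point $\theta$ has $\delta+\theta\ge0$, and $\rho(t_c,\theta)\le1$ by Fatou's lemma. The value $\theta=-\delta$ is excluded, because there $F=\sum_T(t_ce^{\delta^2/2})^{|T|}=\infty$ for $\delta>\delta_c$. By Lemma \ref{stab}(a), $\rho(t_c,\cdot)\ge1$ on $(-\delta,\infty)$. So $\theta$ minimizes $\rho(t_c,\cdot)$ on this interval, with value $1$. It is unique because $\log\rho$ is strictly convex in $\theta$ where finite.

It follows that $\theta_i\to\theta$ and, by Fatou's lemma again, that $\rho_i\to1$. The weights in $F$ converge pointwise and their total masses converge. By Scheff\'e's lemma, the step laws converge in total variation. By \eqref{spitzer} and dominated convergence, $e^{-\lambda y}\cU_i\to e^{-\lambda y}\cU$ weakly for every $\lambda>0$. Hence $V_i\to V$ pointwise, with $1\le V_i(X)\le Ce^{CX}$. When $\delta=\infty$ we use here that $\cU$ has no atom away from $0$, and that $V_i(0)\to1$ by \eqref{spitzer}.

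Now $\partial_\alpha F$ sums over trees with a marked constituent $\sA$, and $\partial_t(tF)$ over trees with a marked leaf. Let the marked constituent have sum $S_0$ and flux $X_0$. Number its ancestors $1,\dots,d$ upwards. Ancestor $l$ has an arrival $\eta_l$ and a side tree with sum $S_l$ and flux $X_l$. Put $\Sigma_l=\sum_{1\le m\le l}(\eta_m+X_m)$ and $I_d=\max_{0\le l\le d}(-\Sigma_l)$. The parking recursion gives $X=\Sigma_d+\max(X_0,I_d)$, so
\[
\omega(S,X)=\omega(S_0,X_0)\,e^{-(\delta+\theta)(I_d-X_0)^+}\prod_{l=1}^de^{-\theta\eta_l}\omega(S_l,X_l).
\]
Summing over the ancestors and side trees produces $\rho^d$ times the law of our random walk. Splitting the walk at its minimum shows that $\sum_d\rho^d\,\PP(I_d\in dy)$ is a constant multiple of $\cU(dy)$. The field on the marked constituent and its ancestors contributes $e^{O(\alpha)}$. At a stable point we thus have
\[
\partial_\alpha F\big/\partial_t(tF)=e^{O(\alpha)}\,t^{|\sA|}\,\EE_\sA[\omega(S,X)V(X)]\big/V(0),
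\]
and \eqref{rat} follows by dominated convergence.
\end{proof}

\begin{lemma}\label{diff}
For $-\infty<\delta\le\infty$, the function $\alpha\mapsto\psi(\delta,\alpha1_\sA)$ is differentiable at $0$, with derivative $\nu=\nu_\delta(\sA)$.
\end{lemma}

\begin{proof}
By convexity it suffices to show, for each $\ve\in(0,1)$ and all small $|\alpha|$, that
\begin{equation}\label{tangent}
\psi(\delta,\alpha1_\sA)\le\psi(\delta,0)+\nu\alpha+\ve|\alpha|.
\end{equation}
For $\delta\le\delta_c$ this follows from \eqref{unif}, since $\psi(\delta,h)\le\delta^2/2+\psi_0(h)$ with equality at $h=0$.

Let $\delta>\delta_c$. By Lemma \ref{ratio}, the ratio in \eqref{rat} is within $\ve$ of $\nu$ at all stable points whose parameters $(\delta',\alpha,t)$, with $\delta'$ finite, lie in some neighbourhood of $(\delta,0,t_c)$. Lemma \ref{stab}(b) provides such a point with $\delta'\le\delta$, $\alpha=0$, and $t=t_0$ arbitrarily close to $t_c$. Keep $\delta'$ and $\theta$ fixed, and move $\alpha$ away from $0$ along
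\[
t=t_0e^{-\nu\alpha-\ve|\alpha|}.
\]
This path stays in the neighbourhood for $|\alpha|\le\alpha_0$, with $\alpha_0$ independent of $t_0$.

While the point is stable, $d(tF)=t[\partial_\alpha F\,d\alpha+\partial_t(tF)\,d\log t]\le0$, so $\rho$ does not increase. Stability is an open condition in $(t,\alpha)$ by Lemma \ref{stab}(a). The bound of $\rho$ by its initial value passes to limits by Fatou's lemma. So the whole path is stable, and $\psi(\delta,\alpha1_\sA)\le\psi(\delta',\alpha1_\sA)\le-\log t$. Letting $t_0\to t_c$ gives \eqref{tangent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmS}, given Theorem \ref{thmF}]
The difference $f_N(\alpha1_\sA)-f_N(0)$ converges in probability. By Lemma \ref{diff} and \eqref{unif}, its limit has derivative $\nu_\delta(\sA)$ at $\alpha=0$; the factors of $\gamma$ cancel. Chernoff's bound under $\mathsf P_n$, with a small fixed $\alpha$ of each sign, gives the first claim. Continuity in $\delta$ holds because derivatives of pointwise convergent convex functions converge wherever the limit is differentiable.

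The law of $(S,X)$ is the same on all combs of a given size. For the strict inequality, let $\delta>\delta_c$ and write
\[
\omega(S,X)V(X)=e^{-\theta S}\int e^{-(\delta+\theta)(\max(X,y)-S)}\,\cU(dy).
\]
At fixed $S$ this is nonincreasing in $X$. For $S\ge0$ the atom of $\cU$ makes it strictly larger at $X=S$ than at $X>S$.

Number the $m$ branches of $\sA$ with parents before children, number those of $\sC$ from the top, and use the same arrivals on both. Every crown of $\sC$ is then a crown of $\sA$, so $X_\sC\le X_\sA$. Since $\sA$ has at least two cherries, one of them has an index $i<m$. Consider the event that $\eta_i\in[-2,-1]$, $\eta_m\in[2,3]$, and all other arrivals lie in $[0,1]$. It has positive probability, and on it $X_\sC=S<X_\sA$. Eq.~\eqref{nu} gives $\nu_\delta(\sC)>\nu_\delta(\sA)$.
\end{proof}

\section{Random grammars}\label{secG}

We now prove Theorem \ref{thmF} for $\delta>-\infty$. The changes for $\delta=-\infty$ are in Appendix B.

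\subsection{Lower bound}

By \eqref{block}, it is enough to find many heavy derivations of one size $j$ from every root symbol. Let $\Omega$ be a set of pairs $(T,\eta)$ with $|T|=j$, whose sections $\Omega_T\subset[-j,j]^j$ are polyhedra. Write $|\Omega|=\sum_T\PP(\eta\in\Omega_T)$.

\begin{lemma}\label{embed}
Let $j\asymp s^{1/3}$ and fix $\ve>0$. Suppose that on $\Omega$ we have $S\in[S_0,S_0+1/s]$, and $\eta(U)\le-\ve$ for every nonempty proper crown $U$. Suppose also that $|\Omega|\ge C^{-j}$ and $|\Omega|e^{-sS_0}\ge\Lambda^2$. Then whp every symbol is the root of at least $|\Omega|e^{-sS_0}/20$ derivations with $(T,g-s)\in\Omega$.
\end{lemma}

\begin{proof}
Divide $[-j,j]$ into cells so fine that the boxes contained in $\Omega$ carry at least half of its mass. For each rule and each cell, consider the indicator that $g_{abc}-s$ lies in the cell. A rule falls in some cell with probability $p\le e^{-(s-j)^2/2}=N^{-2+o(1)}$. At a total variation cost $O(N^3p^2)=o(1)$, we may therefore treat all these indicators as independent.

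Fix the root $a$. A {\it copy} is a derivation with $2j+1$ distinct symbols, together with one of the boxes. It is present if its $j$ indicators equal $1$. By \eqref{tilt}, the mean number of copies present is $\mu\ge|\Omega|e^{-sS_0}/10$. Janson's inequality \cite[Theorem 2.14]{JLR} says that fewer than $\mu/2$ are present with probability at most $e^{-\mu^2/(8\Delta)}$. Here $\Delta$ is the expected number of ordered pairs of present copies that share an indicator, including equal pairs.

Fix a copy and a nonempty proper subset $J$ of its indicators. Let $m$ count the symbols that occur in $J$ or equal $a$. Evaluate $\eta(J)$ at the centres of the cells. By \eqref{tilt}, the conditional mean number of copies sharing exactly $J$ with the fixed one is at most
\[
4^jj^j\cdot N^{2j+1-m}\cdot N^{-2(j-|J|)}e^{-s(S_0-\eta(J))}.
\]
The three factors account for the shape and the position of $J$, the free symbols, and the remaining arrivals. If $J$ is a crown of the fixed copy, then $m=2|J|+1$ and $\eta(J)\le-\ve$. Otherwise $m\ge2|J|+2$ and $s\eta(J)\le sj^2=o(\Lambda)$. Summing over $J$,
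\[
\Delta/\mu^2\le1/\mu+C^jj^je^{-\ve s}=O(\Lambda^{-2}).
\]
A union bound over the $N$ roots completes the proof.
\end{proof}

{\it Finite $\delta$.} Let $j=\lceil s^{1/3}\rceil$. Take the trees with $j-1$ branches and $X=0$, and add one branch on top with arrival in $[-2,-1]$. All nonempty crowns then have sum at most $-1$. The total of $e^{H+\delta S}$ over these trees is $e^{j(\psi(\delta,h)+o(1))}$. For large $C$, a negligible part of it has $|S|>Cj$ or some $|\eta_v|>j$.

Classify the remainder by the value of $H$ to within $1$, and of $S$ to within $1/s$. There are $e^{o(j)}$ classes. So one class $\Omega$, with lower endpoints $H_0$ and $S_0\le-1$, has $|\Omega|e^{H_0+\delta S_0}\ge e^{j(\psi(\delta,h)+o(1))}$. Lemma \ref{embed} applies, and whp
\[
\min_a\ZZ^a_j\ge\tfrac1{20}|\Omega|e^{-sS_0}e^{H_0+\sigma(sj+S_0)}\ge e^{j(\sigma s+\psi(\delta,h)+o(1))}.
\]

{\it Infinite $\delta$.} Now $S$ must be tuned close to zero. Write $\psi=\psi(\infty,h/\gamma)$. Apply Lemma \ref{full} with the field $h/\gamma$, and classify by $H$ as above. This gives a set $\Omega'$ of $\ve$-full trees of some size $n\asymp s^{1/3}$, with $|\eta_v|\le n$, with $H\in[H_0,H_0+1]$, and with
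\[
|\Omega'|e^{H_0/\gamma}\ge e^{n(\psi-2\ve')}.
\]
Hang each such tree, of sum $S'$, from a left comb with $d=\lceil\ve n\rceil$ branches, and let $j=n+d$. For $1\le i<d$, require the sum of the top $i$ arrivals to lie in $-iS'/d+[-2,-1]$. Require the total sum to lie in $[S_0,S_0+1/s]$, where
\[
sS_0=\log(m_0/\Lambda^2),\qquad m_0=|\Omega'|\varphi(4)^d/s.
\]
Call the resulting set $\Omega$. Since $S_0=O(n/s)=o(1)$ and $0\le S'\le2d$, all new arrivals lie in $[-4,4]$. Hence $|\Omega|\ge m_0$. Every nonempty proper crown has sum at most $-\ve/2$. By Lemma \ref{embed}, whp every symbol is the root of a derivation in $\Omega$. The logarithm of its weight is at least
\[
\sigma sj+H_0+(\sigma/s)\log(m_0/\Lambda^2)\ \ge\ j\big(\sigma s+\gamma\psi-C\ve'-C\ve\big).
\]
In both cases \eqref{block} gives the lower bound in Theorem \ref{thmF}.

\subsection{Upper bound}\label{secU}

The difficulty is that a long derivation repeats rules, so that its weight is not a product of independent factors. We cut derivations wherever a symbol recurs, and estimate the resulting pieces by fractional moments, a standard tool for random weights on trees \cite{KP76}.

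Fix $u>\psi(\delta,h/\gamma)$. Give a derivation $\tau$ with $n$ branches the weight
\begin{equation}
W(\tau)=z^ne^{H}\prod_ve^{\sigma g_v},\qquad z=e^{-\sigma s-u\sigma/s}.
\end{equation}
We must show that $f_N(h)+\log z\le o(1)$ whp.

\medskip
{\it Step 1: short derivations suffice.} Let $k=2\lceil\Lambda^2\rceil$. Let $L_a$ be the total weight of the derivations with root $a$ and at most $k$ branches. We claim that it is enough to prove, for some $B\le N^C$, that whp
\begin{equation}\label{LB}
\max_aL_a\le B.
\end{equation}
Indeed, a tree with more than $k$ branches has a constituent with between $k/2$ and $k$ branches. Removing such constituents repeatedly splits a tree of size $n$ into $m+1$ parts of size at most $k$, with $m\le2n/k$. List the parts in breadth-first order. The tree is recovered by choosing $m$ attachment points among their at most $2n$ leaves. The root symbol of each part is fixed by the earlier ones. Thus $z^n\ZZ_n\le\sum_{m\le2n/k}\binom{2n}{m}D^mB^{m+1}$, and
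\[
f_N(h)+\log z\le(2/k)\log(ekDB)\to0.
\]

{\it Step 2: pieces.} Call a derivation {\it simple} if its branches carry distinct symbols. Its rules are then distinct. A {\it piece} is a simple derivation with at most $k$ branches, together with a set of leaves called {\it holes}. Each hole must carry the same symbol as some branch, its {\it twin}. Let $Y_{a,i}$ be the total weight of the pieces with root $a$ and $i$ holes.

In a derivation with at most $k$ branches, choose a maximal crown with distinct symbols. This writes the derivation as a piece with smaller derivations grafted on its holes. By induction on the size, \eqref{LB} holds if $\sum_i(DB)^iY_{a,i}\le B$ for every $a$. It therefore suffices that whp, for every $a$,
\begin{equation}\label{three}
Y_{a,0}\le\frac B3,\qquad Y_{a,1}\le\frac1{3D},\qquad (DB)^iY_{a,i}\le\frac{B}{3^{i}}\quad(i\ge2).
\end{equation}

{\it Step 3: fractional moments.} Choose a finite $\delta_1<\delta$ and a value $t$ with $e^{-u}<t<e^{-\psi(\delta_1,h/\gamma)}$. In this step $\omega$ and $F_j$ refer to the parameters $(\delta_1,h/\gamma)$. Let $(t,\theta)$ be stable and put $q=(s-\theta)/\sigma$. Then $\sigma(1-q)=\delta_N+\theta$, so $0<q<1$ for large $N$. We claim that
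\begin{equation}\label{moment}
\EE\,Y_{a,i}^q\le C^{i+1}k^{2(i-1)^+}N^{-i}.
\end{equation}

For a piece with $n$ branches, put $\eta_v=g_v-s-u/s+h(T_v)/\sigma$, so that $W=e^{\sigma S}$. Let $\cL$ consist of the holes and of the leftmost leaf below each twin. Prune the piece to a crown that attains $X^\cL$. The result is again a piece with the same holes. If $K$ constituents were removed, its weight shows that $Y_{a,i}\ge e^{\sigma X^\cL}D^{-K}$. Writing $Y^q=\sum WY^{q-1}$, we obtain
\begin{equation}\label{prune}
Y_{a,i}^q\le\sum_{\rm pieces}e^{sS}\,\omega(S,X^\cL)\;D^{(1-q)K}e^{-(\delta_N-\delta_1)(X^\cL-S)}.
\end{equation}
By optimality each removed constituent has $\eta(T_v)\le0$, and the values $|\eta(T_v)|$ add up to $X^\cL-S$. So the product of the last two factors in \eqref{prune} is at most $D^{K'}$, where $K'$ counts all branches with
\[
|\eta(T_v)|\le\zeta:=\frac{(1-q)\log D}{\delta_N-\delta_1}=O(1/s).
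\]

Fix the shape, the holes and the twins. There are at most $N^{2n-i}$ choices of symbols, and for each of them the $\eta_v$ are independent. Put $b_v=u-(s/\sigma)h(T_v)$. The density of $\eta_v$, multiplied by $N^2e^{s\eta}$, equals $\varphi(\eta)\exp(-b_v-b_v\eta/s-b_v^2/(2s^2))$. These pieces thus contribute to the mean of \eqref{prune} at most
\[
N^{-i}e^{-un+H/\gamma}\,\EE\big[\omega(S,X^\cL)\,Q\big],\qquad Q=D^{K'}e^{\ve_N\sum_v(1+|\eta_v|)},
\]
where the arrivals are now standard and $\ve_N\to0$.

The factor $Q$ is harmless. Revealing the arrivals from the bottom up shows that $K'$ is stochastically dominated by a binomial variable with parameters $n$ and $\zeta$. So for each fixed $p$ we have $\EE Q^{2p}\le e^{o(1)n}$ as $N\to\infty$. Also $\EE\,\omega^2\le C^n$ and $\EE\,\omega\ge C^{-n}$, since $|\log\omega|\le C\sum_v|\eta_v|$. Now $Q\le e^{\ve n}+e^{-(p-1)\ve n}Q^p$. Taking $p$ large and using Cauchy--Schwarz gives $\EE[\omega Q]\le2e^{\ve n}\EE\,\omega$ for large $N$, uniformly in $T$ and $\cL$.

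A given $\cL$, of size $j\le2i$, arises from at most $2^jn^i$ choices of holes and twins. For small $\ve$ we have $(n+1)e^{(\ve-u)n}\le Ct^n$. Therefore
\[
\EE\,Y^q_{a,i}\le CN^{-i}k^{(i-1)^+}\sum_{j\le2i}2^jF_j,
\]
and Lemma \ref{stab}(a) gives \eqref{moment}.

\medskip
{\it Step 4: choice of $B$.} Lemma \ref{stab}(b) supplies two stable values $\theta_1<\theta_2$, and hence two exponents $q_1>q_2$. Put $B=N^{2/(q_1+q_2)}\le N^C$. Then
\[
N/B^{q_1}=B^{q_2}/N\le e^{-s/C}.
\]
By Markov's inequality with $q_1$, the first condition in \eqref{three} fails for some $a$ with probability at most $CN/B^{q_1}\to0$. With $q=q_2$, the third fails with probability at most
\begin{equation}\label{many}
C\sum_{i\ge2}\big(Ck^2B^{q}/N\big)^{i-1}\to0 .
\end{equation}

For the second condition, apply \eqref{moment} with a slightly smaller $u$. It shows that $\max_aY_{a,1}$ stays bounded in probability when each piece is given an extra factor $e^{\ve n}$. So the pieces with more than $n_0$ branches contribute at most $e^{-\ve n_0}$ times a tight random variable. Appendix A shows that the contribution of each fixed size tends to zero in probability, uniformly in $a$. Letting $N\to\infty$ and then $n_0\to\infty$ completes the proof of \eqref{three}, and of Theorem \ref{thmF} for $\delta>-\infty$. \qed

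\section{Conclusion}

A typical unnormalized grammar does select tree shapes in a long sentence. A heavy rule is rare, and a given symbol can reach it only through enough ordinary rules above it. This gives one constraint for each crown. The constraints of a comb are implied by those of any other tree of its size, so combs gain as soon as the constraints matter. That happens at the parking threshold, before the replica-symmetric entropy is exhausted. In particular the constituent frequencies are already non-uniform at $x=1/8$ exactly, where $\delta=0$. For fixed $x<1/8$ they take the values $\nu_\infty$, which involve only fully parked trees and have no free parameter.

We have characterized and bounded $\delta_c$ and $\kappa$, but we have no closed form for them. Our results concern constituents of fixed size. They do not cover corpora of short sentences, disordered emission weights, or the order parameter $Q_2$ of \cite{DG19b}. Finally, critical discrete fully parked trees have a scaling limit different from the Brownian tree \cite{CC25}. It would be interesting to know whether frozen derivations display that geometry when the sentence length grows slowly with $N$.

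\appendix
\section{Pieces of fixed size with one hole}

Fix $n\ge1$; constants here may depend on it. Let $\bar\sigma=\min(\sigma,s)$, and give each rule the weight
\[
w_{abc}=N^{-2}e^{\bar\sigma g_{abc}-\bar\sigma^2/2},
\]
which has mean $N^{-2}$. For a set $J$ of rules, write $w(J)$ for the product of their weights. In every regime $ze^{\sigma g}\le Cw^{\sigma/\bar\sigma}$. Also $\sum y^p\le(\sum y)^p$ for nonnegative terms and $p\ge1$. So it suffices to show that
\[
\max_ay_a\to0\ \text{in probability},\qquad y_a=\sum_{\tau\in\mathcal D_a}w(\tau),
\]
where $\mathcal D_a$ is the set of simple derivations with root $a$, $n$ branches, and at most $2n$ distinct symbols.

Let $\cE$ be the event that $w(J)\le K$ for every nonempty set $J$ of at most $n$ rules involving at most $2|J|$ symbols. There are $O(N^{2j})$ such sets of size $j$, so $\PP(\cE^c)\le C/K$. Let $\PP_\tau$ be the law of the grammar tilted by $w(\tau)$, under which the Gaussians used by $\tau$ have mean $\bar\sigma$. Then
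\[
\PP\big(\cE,\ \max_ay_a>\ve\big)\le\ve^{-1}N^{-2n}\sum_a\sum_{\tau\in\mathcal D_a}\PP_\tau(\cE,\ y_a>\ve).
\]
The sum has $O(N^{2n})$ terms, of which $O(N^{2n-1})$ have fewer than $2n$ symbols. It remains to show, for fixed $K$ and $\ve$, that $\PP_\tau(\cE,y_a>\ve)\to0$ uniformly over those $\tau$ with exactly $2n$ symbols.

For a subset $J$ of the rules of $\tau$, let $m(J)$ count the symbols that occur in $J$ or equal $a$. Adding the other rules of $\tau$ from the top down brings at most two new symbols each, so $m(J)\ge2|J|$. At most $CN^{2n-m(J)}$ members of $\mathcal D_a$ use all the rules in $J$. Conditionally on the weights in $\tau$, the mean of $y_a$ is therefore at most
\begin{equation}\label{cond}
C\sum_{J\subset\tau}w(J)\,N^{2|J|-m(J)}.
\end{equation}
Under $\PP_\tau$, $\log w(J)$ is Gaussian with mean $|J|(\bar\sigma^2-s^2)/2\le0$ and variance $|J|\bar\sigma^2=O(\Lambda)$.

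If $m(J)>2|J|$, the term in \eqref{cond} is at most $w(J)/N$, which tends to zero in probability. If $m(J)=2|J|$, then $J$ is nonempty and $\cE$ forces $w(J)\le K$. The probability that $\log w(J)$ lies in any fixed bounded interval tends to zero: its variance is large when $\bar\sigma\ge s/2$, and its mean is far below zero otherwise. Hence $w(J)1_{\{w(J)\le K\}}\to0$ in probability. Markov's inequality, applied conditionally, gives $\PP_\tau(\cE,y_a>\ve)\to0$. Finally let $K\to\infty$. \qed

\section{High temperature}

Let $\delta=-\infty$. Keep the weights $w$ of Appendix A, now with $\bar\sigma=\sigma$, and put $R_a=\sum_{b,c}w_{abc}$.

{\it Lower bound.} Retain in $R_a$ only the rules with $g\le\sigma+|\delta_N|/2$. The truncated sum has mean $1-o(1)$, and its terms are at most $e^{-s|\delta_N|/2}$. Chernoff's bound and a union bound give $\min_aR_a\ge1-\ve$ whp. Summing over symbols from the leaves upwards,
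\[
Z(T)\ge\big[(1-\ve)e^{(\sigma^2+s^2)/2}\big]^{|T|}\qquad\text{for every }T .
\]

{\it Upper bound.} Follow Section \ref{secU} with
\[
u>\psi_0(h),\qquad z=e^{-(\sigma^2+s^2)/2-u},\qquad q=1,\qquad B=N/\Lambda^5 .
\]
Now $W=e^{H-un}\prod w$. There are at most $(n+1)^in^i$ choices of holes and twins, so \eqref{moment} follows by taking expectations directly. Since $k^2B/N\to0$, \eqref{many} holds. The argument for one hole is unchanged. It remains to show that $\max_aY_{a,0}\le B/3$ whp.

Let $n_1=(\log\Lambda)^2$ and $\Gamma=\exp(\Lambda^{3/4})$, and split the simple derivations into three classes.

First, those with more than $n_1$ branches have mean total weight, summed over all roots, at most $CNe^{-\ve n_1}=o(B)$.

Second, consider those with at most $n_1$ branches in which some branch carries a symbol $b$ with $R_b>\Gamma$. Distinct symbols have independent rule weights. So the mean total weight of this class, summed over all roots, is at most $NC^{n_1}\EE[R_1;R_1>\Gamma]$. Tilting one rule, as in Appendix A, gives
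\[
\EE[R_1;R_1>\Gamma]\le\PP(\hat w>\Gamma/2)+2/\Gamma\le Ce^{-\sqrt\Lambda/C},
\]
where $\log\hat w$ is Gaussian with mean at most $0$ and variance at most $4\Lambda$. This class also has mean $o(B)$.

Third, for each root the remaining derivations weigh at most $\sum_{n\le n_1}(C\Gamma)^n=N^{o(1)}$, by summing from the leaves upwards. Markov's inequality for the first two classes completes the proof of Theorem \ref{thmF}. \qed

\end{document}
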